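# Posterior Sampling Reinforcement Learning with Gaussian Process Velocity Priors: Sharp Learning Times for Unbounded State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long it takes to learn to control a system whose state increments are drawn from a Gaussian process. Flynn, Watson, Posner and Peters (2026) bounded the Bayesian regret of Gaussian process posterior sampling (GP-PSRL) on an unbounded state space. For the squared exponential kernel their bound is $\widetilde O(H\sqrt T)$ in every dimension $d$, where $H$ is the horizon and $T$ is the number of steps. Their theorem puts the prior on the next state, but their experiments put it on the increment. We show that the guarantee does not survive this change.

For squared exponential and Matérn kernels, and an action set of polylogarithmic radius, there is a bounded reward on which every algorithm has linear regret for $H^{d-\delta}$ steps, for any fixed $\delta>0$. On a second reward, posterior sampling has linear regret, up to logarithms, for $H^{d+1-\delta}$ steps, even if it resamples at every step. Both exponents are exact. GP-PSRL attains the second, and a variant that sweeps nearby unexplored states attains the first. For the squared exponential kernel, the regret of GP-PSRL is $\widetilde O(H^{(d+1)/2}\sqrt T)$, and this power of $H$ cannot be reduced.

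## 1. Introduction

A learner that controls an unknown system must discover where in the state space it can do well. Posterior sampling reinforcement learning (PSRL) does so by drawing a model from the posterior and acting optimally for it (Strens, 2000; Osband et al., 2013). With Gaussian noise the state space is all of $\mathbb R^d$, and it is not obvious how much of it has to be explored.

Flynn et al. (2026) studied the dynamics $s_{h+1}=f(s_h,a_h)+\varepsilon_{h+1}$, where $f$ is a zero-mean Gaussian process (GP) with a bounded Hölder kernel. Such dynamics keep returning the state to the neighborhood of the origin. They used this to prove a regret bound of order $\widetilde O(H\sqrt{\gamma_TT})$, where $\gamma_T$ is an information gain over a ball of radius $O(\sqrt{\log T})$. Their experiments (Appendix I of their paper) instead use a *velocity prior*,
$$s_{h+1}=s_h+f(s_h,a_h)+\varepsilon_{h+1}.\tag{1}$$
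This is a standard choice in applications (Deisenroth and Rasmussen, 2011). Extending the theory to it raises two questions.

**Question one: does the reachable volume matter?** Under (1), an episode can reach a region of volume about $H^d$, and the maximum information gain grows accordingly. This might be an artifact of the analysis. A stationary prior has no preferred location, so a learner might lose little by staying near the origin.

**Question two: does posterior sampling explore fast enough?** An episode can examine about $H$ new locations. A policy that is optimal for a sampled model might examine far fewer.

| Mean of next state | Algorithm | Learning time | Result |
|---|---|---|---|
| $f(s,a)$ | GP-PSRL | at most $H^{2+o(1)}$ | Flynn et al., Theorem 4.11 |
| $s+f(s,a)$ | best possible | $H^{d+o(1)}$ | Theorems 4.9(a) and 4.10 |
| $s+f(s,a)$ | GP-PSRL | $H^{d+1+o(1)}$ | Theorems 4.9(b) and 4.10 |

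*Table 1. The learning time is the scale of $T$ beyond which the average regret is polynomially small in $H$ for every bounded reward. The first row is for the squared exponential kernel. The other rows also cover all Matérn kernels.*

**Contributions.** We answer both questions with matching exponents. The full volume matters, because an optimal policy can travel to an exceptionally favorable location and spend the episode there. Posterior sampling loses a further factor of $H$, because it tests only the few locations that are exceptional in its own sample. The lower bounds hold for the standard kernels at any fixed noise level. Only the reward is constructed.

**Outline.** Section 2 reviews earlier work and Section 3 gives the setting. Section 4 develops and states the results, and Section 5 concludes. Appendix A discusses limitations. Appendices B–E contain the proofs.

**Notation.** $\mathbb B_x(R)$ is the closed Euclidean ball around $x$, and $\mathbb B(R):=\mathbb B_0(R)$. We write $P_y:=\mathcal N(y,\sigma^2I)$, and $\varepsilon\sim P_0$ and $\zeta\sim\mathcal N(0,I)$ denote independent vectors. We set $\ell:=\lceil\log^2H\rceil$.

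All statements concern large $H$, with $d$, $\sigma$ and the kernel fixed, and with $T$ at most an arbitrary fixed power of $H$. The constant $C$ may change between occurrences and depends only on fixed parameters. The notation $\widetilde O$ hides powers of $\log H$. A quantity is *negligible* if it is $O(H^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

## 2. Related Work

Regret bounds for PSRL with continuous states were proved by Osband and Van Roy (2014), Chowdhury and Gopalan (2019), Fan and Ming (2021) and Flynn et al. (2026). Kakade et al. (2020) and Curi et al. (2020) analyzed optimistic algorithms. These are upper bounds in terms of information gain or related quantities. We know of no earlier regret lower bound for velocity priors.

Lower bounds are known for GP and kernel bandits (Scarlett, 2018; Ma and Scarlett, 2026), and for the burn-in of Gaussian linear bandits (Zhu et al., 2026). Tsiamis et al. (2022) showed that underactuated linear systems can be exponentially hard in the dimension. Our systems, by contrast, can be steered in every direction. Goo and Hong (2026) proved that PSRL is minimax optimal to leading order in tabular and linear-mixture MDPs. For particular priors, posterior sampling is known to neglect informative actions (Russo and Van Roy, 2018). We find the exact cost of this behavior for a standard control prior.

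We borrow several ideas. The dominance of rare favorable regions is a classical theme in random media (Sznitman, 1998). Our second reward uses potential-based shaping (Ng et al., 1999). Lemma 4.2 is a drift and minorization argument (Meyn and Tweedie, 2009). The sweep combines the known-state method of Kearns and Singh (2002) with nearest-neighbor routing (Rosenkrantz et al., 1977), as in greedy mapping (Koenig et al., 2001).

## 3. Preliminaries

### 3.1 Regret Minimization in MDPs

States lie in $\mathbb R^d$ and actions in a compact set $\mathcal A\subset\mathbb R^d$. There are $N$ episodes of $H$ steps, and $T=NH$. Each episode starts from $s_1\sim P_0$ and follows (1) with $f=f^\star$. We call $s+f(s,a)$ the *aim point* of the pair $x=(s,a)$.

A *reward* is a known measurable function $r:\mathbb R^d\times\mathcal A\to[-1,1]$ that is upper semicontinuous in the action, so that optimal policies exist. The optimal values of a continuous model $f$ are given by $V^f_{H+1}=0$ and
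$$W^f_h(y):=\int V^f_h\,dP_y,\qquad V^f_h(s)=\max_{a\in\mathcal A}\big\{r(s,a)+W^f_{h+1}(s+f(s,a))\big\}.$$
A maximizing action is called *greedy*. The Bayesian regret is
$$\mathcal R_T:=\mathbb E\sum_{n=1}^N\Big(V_1^{f^\star}(s_{n,1})-\sum_{h=1}^Hr(s_{n,h},a_{n,h})\Big).$$
An algorithm chooses each action as a function of its observations so far and an independent random seed. This includes the protocol of Flynn et al., in which one policy is fixed per episode.

### 3.2 Modeling Assumptions

The components of $f^\star$ are independent, continuous, zero-mean GPs with kernel $c$.

**Assumption 3.1.** There are $L>0$ and $\alpha\in(0,1]$ such that, for all $x,x',x''$,
$$c(x,x)=1,\qquad |c(x,x')-c(x,x'')|\le L\|x'-x''\|^\alpha,\qquad |c(x,x')|\le Le^{-\|x-x'\|/L}.$$

Squared exponential and Matérn kernels satisfy this. The unit variance is a choice of units, which also absorbs a fixed Euler step.

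**Assumption 3.2.** The action set is $\mathcal A=\mathbb B(\ell^6)$.

A polylogarithmic radius changes the bound of Flynn et al. only by logarithmic factors. Both assumptions are in force throughout.

### 3.3 Posterior Sampling Reinforcement Learning

At the start of episode $n$, GP-PSRL draws $f^{(n)}$ from the posterior and then plays greedily for it. We write $\sigma_{n-1}(x)$ for the posterior standard deviation of each component at that time.

More generally, a *sampling algorithm* splits each episode into blocks. At the start of a block it chooses the block's length, using any past information. It then draws a fresh model from the current posterior and plays greedily for it until the block ends. GP-PSRL and resampling at every step are both examples.

## 4. Regret Analysis

We first show that a typical model can be steered. For the lower bounds, we hide a favorable feature among $H^{d-o(1)}$ locations and design rewards that make it valuable. For the upper bounds, we count the time spent on unfamiliar state-action pairs.

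### 4.1 Steering and Value Functions

Give each state the *color* $j(s):=\lfloor\ell^4\langle s,e_1\rangle\rfloor\bmod\ell^4$ and the *menu*
$$\mathcal A(s):=\{a_1(s),\dots,a_\ell(s)\},\qquad a_i(s):=(j(s)\ell+i)\,\ell e_1.$$
Let $K:=e\cdot\mathbb Ee^{\|\varepsilon\|}$. Fix constants $D\ge\max(2+\sigma\sqrt d,\log 2K)$ and $0<\tau\le\min(1,\sigma)/(3\sqrt d)$. A model $f$ is *regular* if:

- $\|f\|\le\ell$ on $\mathcal X_H:=\mathbb B(H^2)\times\mathcal A$;
- for all $s\in\mathbb B(H^2)$ and $v\in\mathbb B(D+1)$, some $a\in\mathcal A(s)$ has $\|f(s,a)-v\|\le\tau$.

**Lemma 4.1.** *For any such $D$ and $\tau$, the model $f^\star$ is regular w.o.p. In a regular model, w.o.p. every step has length at most $2\ell$, and all states and aim points lie in $\mathbb B(R)$, where $R:=2\ell H$.*

To *steer toward $y$* is to play such an action with $v$ equal to the projection of $y-s$ onto $\mathbb B(D)$. If $\|s-y\|\le D$, this aims within $\tau$ of $y$. Otherwise the next state $s'$ satisfies
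$$\mathbb E\|s'-y\|\le\|s-y\|-1,\qquad\mathbb Ee^{\|s'-y\|}\le\tfrac12e^{\|s-y\|}.\tag{2}$$
Both inequalities remain true if the tolerance $\tau$ is replaced by $1$. When steering is cheap, the value function varies slowly.

**Lemma 4.2.** *Let $f$ be regular, let $\mathcal Y\subseteq\mathbb B(2R)$ be convex and let $\eta\ge1/H$. Suppose that $\sup r-r(s,a)\le\eta e^{\|s-y\|}$ for all $y\in\mathcal Y$, $s\in\mathbb R^d$ and $a\in\mathcal A(s)$. Then, for every $h$:*

*(a) $W^f_h$ is $C\eta\ell$-Lipschitz on $\mathcal Y$.*

*(b) If $a$ is greedy at $(s,h)$, and both $s$ and $s+f(s,a)$ lie in $\mathcal Y$, then $r(s,a)\ge\sup r-C\eta(1+\|f(s,a)\|)$.*

### 4.2 Hidden Sites

The *sites* are the points of $\mathcal Z:=10\ell\,\mathbb Z^d\cap\mathbb B(H/\ell)$, so $H^{d-o(1)}\le|\mathcal Z|\le H^d$. The *pad* of a site $z$ is $\mathbb B_z(\rho)$, for a small constant $\rho\le1$. The *keys* are the actions $b_i:=-i\ell e_1$ for $1\le i\le m$, where $m\le\ell$. A pair $(s,a)$ *probes* $z$ if its distance to some $(z,b_i)$ is less than $\ell$.

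Lemma B.2 couples $f^\star$ with independent standard Gaussian vectors $\xi_{z,i}$ such that each $f^\star(z,b_i)-\xi_{z,i}$ has negligible variance. We call $z$ *promising* if its label $\xi_z:=(\xi_{z,i})_{i\le m}$ lies in a specified set, whose probability we denote by $p$.

**Lemma 4.3.** *Fix an algorithm and a time $t\le T$. Let $S\subseteq\mathcal Z$ be a function of the seed and of the history up to the state at time $t$. Suppose that $S$ never contains a site probed before time $t$. Then the expected number of promising sites in $S$ is at most $p\,\mathbb E|S|$, up to a negligible term. In particular,*
$$\mathbb P(\text{a promising site is probed})\le p\,\mathbb E[\text{number of sites probed}]+\text{negligible}.\tag{3}$$

### 4.3 A Hard Reward for Every Algorithm

Split each pad into $m$ pieces of equal volume, and let $i(s)$ be the index of the piece containing $s$. With $A:=\frac12(1+\sigma^2)^{-d/2}$, define
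$$r(s,a):=\tfrac12e^{-\operatorname{dist}(s,\mathcal Z)^2/2}+A\,\mathbb I\{s\text{ is on a pad and }a=b_{i(s)}\}.\tag{4}$$
The agent is paid for staying near a site, and receives a bonus for playing the designated key. A site is favorable if its keys cause little displacement. With $m$ of order $\log H$, the best of $H^d$ sites beats the best of $H^{d-\delta}$ sites by a constant.

**Lemma 4.4.** *For every $\theta\in(0,1)$, one can choose $m$, $\rho$ and a promising set with $p\le H^{-d+2d\theta}$ such that, under (4), every algorithm satisfies*
$$\mathcal R_T\ge T\big(1/C-\mathbb P(\text{a promising site is probed})\big).$$

### 4.4 A Hard Reward for Posterior Sampling

Under (4), a greedy policy may collect bonuses at ordinary sites, and so explore by accident. To prevent this, we make the key costly, and worthwhile only when it causes an exceptionally long jump.

Fix $\theta\in(0,1/33]$ and take $m=1$. Set $u:=\sqrt{2d\log H}$, $\lambda:=\theta u$ and $o_z:=z+(u-\lambda)e_1$. The *zone* of $z$ is $\mathbb B_{o_z}(5\lambda)$. Fix a smooth function $\chi:\mathbb R^d\to[0,\frac12]$ that equals $\frac12$ on $\mathbb B(3)$ and vanishes outside $\mathbb B(4)$. Define the potential $\Phi(s):=\sum_z\chi((s-o_z)/\lambda)$. The reward is $r:=\ell^{-2}r^\circ$, where
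$$r^\circ(s,a):=\begin{cases}\Phi(s)-\mathbb E\Phi(s+\zeta+\varepsilon)&s\text{ in a zone},\ a=a_1(s),\\-1&s\text{ in a zone},\ a\in\mathcal A(s)\setminus\{a_1(s)\},\\0&s\text{ in no zone},\ a\in\mathcal A(s),\\-1/4&s\text{ on a pad},\ a=b_1,\\-\ell^2&\text{otherwise.}\end{cases}\tag{5}$$
By Taylor's theorem the first line is $O(u^{-2})$ in absolute value. Hence $0\le\sup r^\circ\le Cu^{-2}$.

Inside a zone, the rapidly changing action $a_1(s)$ makes the state diffuse, and the agent is paid for any resulting fall in potential. Diffusing in and out earns almost nothing. Jumping from the pad to the center and then diffusing out earns a profit.

We call $z$ *tempting for $f$* if some $s$ on its pad has $\|s+f(s,b_1)-z\|>u-7\lambda$.

**Lemma 4.5.** *Under (5), if $f$ is regular and a greedy action for $f$ probes $z$, then $z$ is tempting for $f$.*

**Lemma 4.6.** *Under (5), with $\rho$ small enough, every algorithm satisfies*
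$$\mathcal R_T\ge\frac T{\ell^2}\Big(\frac1{C\log H}-\mathbb P(\text{a site tempting for }f^\star\text{ is probed})\Big).$$

### 4.5 Bounding Regret by Exploration Time

Lemma 4.2(a) gives a simulation lemma with no factor of $H$ in front of the model error.

**Lemma 4.7.** *Suppose that in episode $n$ an algorithm plays greedily for $f^{(n)}$ at all steps before a stopping time $h_n\le H+1$. Then*
$$\mathcal R_T\le C\ell^2\Big(1+\mathbb E\sum_n\sum_{h<\min(h_n,H)}\sigma_{n-1}(x_{n,h})\Big)+2\,\mathbb E\sum_n(H+1-h_n).$$

Fix an accuracy $\beta\in[1/T,\ell^{-2}]$ and partition $\mathbb R^d$ into cubes of side $\beta^{2/\alpha}$. A *tile* is a cube that meets $\mathbb B(R)$. A *cell* is the product of a tile with a nonempty intersection of a cube and $\mathcal A$. A cell is *open* until $\lceil\beta^{-2}\rceil$ transitions from it have been observed, and a tile is open if one of its cells is. The number of transitions ever observed from open cells is at most
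$$M=\widetilde O(H^d\beta^{-2-4d/\alpha}).$$

**Sweeping PSRL.** In each episode, follow GP-PSRL until the state lies in an open tile at some step $h_n<H$. If this never happens, set $h_n=H+1$. From step $h_n$ on, use two rules.

1. In an open tile, play an action from one of its open cells.
2. Elsewhere, steer toward the center of the open tile nearest to the state where rule 1 was last used. To do so, play the menu action whose current posterior mean is closest to the desired displacement.

A sweep acts arbitrarily at step $H$, or if no tile is open.

**Lemma 4.8.** *Sweeping PSRL satisfies $\mathbb E\sum_n(H+1-h_n)=\widetilde O(M\beta^{-2d/\alpha})$.*

### 4.6 Main Results

**Theorem 4.9 (lower bounds).** *Fix $\delta\in(0,1)$. There is $c_\delta>0$ such that the following hold for all large $H$.*

*(a) There is a reward on which every algorithm has $\mathcal R_T\ge c_\delta T$ for all $T\le H^{d-\delta}$.*

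*(b) There is a reward on which every sampling algorithm, including GP-PSRL, has $\mathcal R_T\ge T/\log^6H$ for all $T\le H^{d+1-\delta}$.*

Since $T\ge H$, part (a) is informative only for $d\ge2$.

**Theorem 4.10 (upper bounds).** *Let $\kappa:=1/(3+6d/\alpha)$. Uniformly over rewards, sweeping PSRL with a suitable $\beta$ satisfies*
$$\mathcal R_T=\widetilde O\big(T\,(H^d/T)^\kappa\big),$$
*and GP-PSRL satisfies*
$$\mathcal R_T=\widetilde O\big(T\,(H^{d+1}/T)^\kappa\big).$$

### 4.7 Specialization to the Squared Exponential Kernel

**Corollary 4.11.** *For the squared exponential kernel, GP-PSRL satisfies $\mathcal R_T=\widetilde O(H^q\sqrt T)$ uniformly over rewards if and only if $q\ge(d+1)/2$. If $d\ge2$, no algorithm satisfies such a bound with $q<d/2$.*

Under the velocity prior, the rate $\widetilde O(H\sqrt T)$ therefore fails for GP-PSRL when $d\ge2$, and for every algorithm when $d\ge3$.

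## 5. Conclusion

The low cost of an unbounded state space in the theory of Flynn et al. depends on the zero prior mean. With a velocity prior, the worst-case learning time equals the reachable volume $H^d$, up to subpolynomial factors. Posterior sampling takes $H$ times longer, and a local sweep removes this loss.

## A. Discussion

**Scope.** Our results do not contradict the theorem of Flynn et al., which concerns a different prior. Nor do they conflict with their experiment, which confines the system to a fixed region. Our rewards depend on $H$ and are discontinuous, and the constants are large. We do not treat action sets of fixed radius.

**Updates within episodes.** Sweeping PSRL updates its posterior during an episode. Theorem 4.9(b) gives posterior sampling the same freedom, so this alone does not explain the gap. For algorithms restricted to one Markov policy per episode, we only place the best exponent in $[d,d+1]$.

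**Rates after the threshold.** The exponents $d$ and $d+1$ are sharp, but $\kappa$ is not optimized. We do not know whether $\widetilde O(H^{d/2}\sqrt T)$ is attainable for the squared exponential kernel.

## B. Gaussian Process Estimates

We use three standard facts about centered separable Gaussian processes.

- *Dudley's bound.* The expected supremum is at most $12\int_0^\infty\sqrt{\log\mathsf N(t)}\,dt$, where $\mathsf N(t)$ is the covering number in the natural distance.
- *The Borell–Tsirelson–Ibragimov–Sudakov inequality.* If all variances are at most $v^2$, the supremum exceeds its mean by $t$ with probability at most $e^{-t^2/2v^2}$.
- *Gaussian concentration.* If a Gaussian element of a separable Hilbert space has covariance operator of norm at most $v^2$, then a 1-Lipschitz function of it deviates from its mean by $t$ with probability at most $2e^{-t^2/2v^2}$.

Let $g$ be a continuous centered GP on $\mathcal X_H$ with $d$ components. Suppose each component has standard deviation $v(x)$ and satisfies $\mathbb E(g_i(x)-g_i(x'))^2\le4L\|x-x'\|^\alpha$. For a set $Q$ of diameter at most $w$ and $x_0\in Q$, the first two facts give
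$$\mathbb P\Big(\sup_{x\in Q}\|g(x)-g(x_0)\|>Cw^{\alpha/2}(1+t)\Big)\le2de^{-t^2}.\tag{6}$$

**Lemma B.1.** *W.o.p., $\|g(x)\|\le\frac\ell2(v(x)+1/T)$ for all $x\in\mathcal X_H$.*

*Proof.* Cover $\mathcal X_H$ by $H^{O(1)}$ sets of diameter $T^{-2/\alpha}$ and pick a point $x_0$ in each. W.o.p., on every set we have $\|g(x_0)\|\le v(x_0)\log H$ and, by (6), $\|g(x)-g(x_0)\|\le C(\log H)/T$. Also $v(x_0)\le v(x)+C/T$. Combine these with $\log H=o(\ell)$. ∎

The lemma applies to $f^\star$. Since conditioning reduces variances, it also applies, given any history, to the difference between $f^\star$ and either the posterior mean or a posterior sample.

**Lemma B.2.** *Let $x_1,\dots,x_k$ be $\ell$-separated points, with $k\le H^{O(1)}$, and set $\omega:=kLe^{-\ell/L}$. We can realize $f^\star$ as*
$$f^\star=g+(1+\omega)^{-1/2}\sum_ic(\cdot,x_i)\,\xi_i,$$
*where $g,\xi_1,\dots,\xi_k$ are independent and $\xi_i\sim\mathcal N(0,I)$. Each component of $f^\star(x_i)-\xi_i$ is centered with variance at most $\omega$.*

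*Proof.* The Gram matrix of the points has norm at most $1+\omega$. Hence $\sum_i\phi(x_i)^2\le(1+\omega)\|\phi\|^2$ for every $\phi$ in the reproducing kernel Hilbert space of $c$. It follows that
$$c(x,x')-(1+\omega)^{-1}\sum_ic(x,x_i)c(x',x_i)$$
is a positive semidefinite kernel. Use it for the components of $g$. The stated variance equals $2-2(1+\omega)^{-1/2}\le\omega$. ∎

**Proof of Lemma 4.1.** Lemma B.1 gives $\|f^\star\|\le\ell$ on $\mathcal X_H$ w.o.p. Fix a state and one of the $\ell^4$ menus. By Lemma B.2, the $\ell$ corresponding values of $f^\star$ are w.o.p. within $\tau/4$ of independent standard Gaussian vectors. With probability $1-Ce^{-\ell/C}$, each point of a fixed $\tau/4$-net of $\mathbb B(D+1)$ is within $\tau/4$ of one of these vectors.

Take a union bound over the menus and over a $1/H$-net of $\mathbb B(H^2)$. By (6), moving a state to the net changes $f^\star$ by at most $\tau/4$, uniformly and w.o.p. This proves regularity. The remaining claims follow because w.o.p. all noise vectors have norm at most $\ell$. ∎

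**Proof of Lemma 4.3.** Apply Lemma B.2 to the points $(z,b_i)$. Define $\tilde f(x)$ by deleting from the sum all terms that belong to sites not probed by $x$. Then
$$\sup\|f^\star-\tilde f\|\le Le^{-\ell/L}\sum_{z,i}\|\xi_{z,i}\|,$$
which has negligible mean. The total variation distance between $P_y$ and $P_{y'}$ is at most $\|y-y'\|/\sigma$. Runs of the same algorithm under $f^\star$ and $\tilde f$ can therefore be coupled to agree w.o.p. Since $|S|\le H^d$, it suffices to consider $\tilde f$.

Under $\tilde f$, fix $g$, the seed, the noise and all labels except $\xi_z$. The run up to and including the first pair that probes $z$ does not depend on $\xi_z$. Thus $\{z\in S\}$ is independent of $\xi_z$, and summing over $z$ proves the first claim.

For (3), let $S$ consist of the site first probed at time $t$, if there is one, and sum over $t$. ∎

The next lemma explains the colors: they average out the randomness of the menu actions. Write $\mathbf f(s):=(f^\star(s,a_i(s)))_{i\le\ell}$.

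**Lemma B.3.** *Let $F(s,\mathbf v)$ be measurable and 1-Lipschitz in $\mathbf v\in\mathbb R^{d\ell}$, with $|F(s,0)|\le1$. W.o.p., for all $y\in\mathbb R^d$,*
$$\Big|\int_{\mathbb B(R)}\big(F(s,\mathbf f(s))-\mathbb EF(s,\mathbf f(s))\big)\,dP_y(s)\Big|\le\frac2\ell.$$

*Proof.* For fixed $y$, the integral is a 1-Lipschitz function of the Gaussian element $\mathbf f\in L^2(P_y;\mathbb R^{d\ell})$. Each color consists of stripes of width $\ell^{-4}$ with period one, so it has $P_y$-mass at most $C\ell^{-4}$. Values at distinct menu actions have covariance at most $Le^{-\ell/L}$ in absolute value. By Schur's test, the covariance operator has norm at most $C\ell^{-4}$.

A deviation of $1/\ell$ therefore has probability at most $2e^{-\ell^2/C}$. Take a union bound over a $1/H$-net of $\mathbb B(2R)$. For regular $f^\star$ the integrand is $O(\ell^2)$, so the total variation bound extends the estimate to all of $\mathbb B(2R)$. For other $y$, the mass $P_y(\mathbb B(R))$ is negligible. ∎

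## C. Proof of Lemma 4.2

Fix $y\in\mathcal Y$, drop the superscript $f$, and set $G_h(s):=W_h(y)-V_h(s)$. Then $\int G_h\,dP_y=0$ and $|G_h|\le2H$. We prove by backward induction that
$$G_h(s)\le\eta\big(2e^{\|s-y\|}+4K\big).\tag{7}$$
This is trivial if $h=H+1$ or $\|s-y\|\ge H$. In the remaining cases $s\in\mathbb B(H^2)$.

Time homogeneity gives $V_h\le V_{h+1}+\sup r$. So if a possibly randomized menu action has next-state law $Q$, then
$$G_h(s)\le\eta e^{\|s-y\|}+\int G_{h+1}\,dQ.$$
If $\|s-y\|>D$, steer toward $y$. Then (7) follows from (2).

If $\|s-y\|\le D$, choose $2d$ menu actions whose aim points $y_k$ are within $\tau$ of the points $y\pm2\sqrt d\,\tau e_i$. Then $\|y_k-y\|\le\min(1,\sigma)$. Every unit vector has inner product at least $\tau$ with some $y_k-y$, so $y$ is a convex combination $\sum_kw_ky_k$.

Randomize among these actions with weights $w_k$. By the weighted AM–GM inequality,
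$$Q=\sum_kw_kP_{y_k}\ge\exp\Big(-\sum_k\frac{w_k\|y_k-y\|^2}{2\sigma^2}\Big)P_y\ge\tfrac12P_y.$$
The positive measure $Q-\frac12P_y$ has mass $\frac12$, and $\int e^{\|s'-y\|}dQ(s')\le K$. Hence
$$\int G_{h+1}\,dQ=\int G_{h+1}\,d\big(Q-\tfrac12P_y\big)\le4K\eta,$$
which completes the induction.

(a) Since $G_h$ has mean zero under $P_y$, (7) gives $\int|G_h|\,dP_y\le C\eta$. Moreover,
$$\nabla W_h(y)=-\sigma^{-2}\int G_h(s)(s-y)\,dP_y(s).$$
The region $\|s-y\|\le\ell$ contributes at most $C\eta\ell$, and the rest is negligible.

(b) Integrating (7) against $P_{y'}$ gives $W_{h+1}(y)-W_{h+1}(y')\le C\eta$ whenever $y\in\mathcal Y$ and $\|y-y'\|\le1$. Pick $a'\in\mathcal A(s)$ with $\|f(s,a')\|\le\tau$. Move in steps of length at most one from $s+f(s,a)$ to $s$, and then to $s+f(s,a')$. This yields
$$W_{h+1}(s+f(s,a))-W_{h+1}(s+f(s,a'))\le C\eta(1+\|f(s,a)\|).$$
The claim follows because $a$ is greedy and $r(s,a')\ge\sup r-\eta$. ∎

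## D. Proofs of the Lower Bounds

We append an unobserved state $s_{H+1}$ to each episode and write $y_h$ for the aim point at step $h$. When evaluating a policy in a regular model, we treat steering as possible at all states. By Lemma 4.1, this changes the trajectory only with negligible probability.

### D.1 Proof of Lemma 4.4

**Scores.** Let $\varphi(v):=\exp(-\|v\|^2/(2+2\sigma^2))$, which is 1-Lipschitz, and let $\bar S_z:=\frac1m\sum_i\varphi(\xi_{z,i})$. By Cramér's theorem,
$$\mathbb P(\bar S_z\ge t)=e^{-m(I(t)+o(1))}\qquad\text{for }t\in(\mathbb E\varphi(\zeta),1),$$
where $I$ is continuous, strictly increasing, and tends to zero at the left endpoint.

Fix $t_2$ in this interval and define $t_1$ by $I(t_1)=(1-\theta)I(t_2)$. Set $\Delta:=(t_2-t_1)/10$ and $m:=\lceil(1-\theta)d\log H/I(t_2)\rceil$. Call $z$ promising if $\bar S_z\ge t_1$. Then $p=H^{-d(1-\theta)^2+o(1)}\le H^{-d+2d\theta}$. Each site has $\bar S_z\ge t_2$ with probability $H^{-d(1-\theta)+o(1)}$, so w.o.p. some site does.

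Let $S_z$ be the average of $\varphi(s+f^\star(s,b_{i(s)})-z)$ over the pad. Let $X(s):=f^\star(s,b_{i(s)})-f^\star(z,b_{i(s)})$, viewed as an element of $L^2$ of the uniform distribution on the pad. W.o.p.,
$$|S_z-\bar S_z|\le\rho+\|X\|_{L^2}+o(1).$$
We have $\mathbb E\|X\|_{L^2}^2\le2dL\rho^\alpha$. Different pieces have negligible covariance, so Schur's test bounds the norm of the covariance operator by $3L\rho^\alpha/m$. For small $\rho$, Gaussian concentration gives
$$\mathbb P(\|X\|_{L^2}>\Delta/2)\le2e^{-m\Delta^2/(96L\rho^\alpha)}\le H^{-2d}.$$
With probability $1-o(1)$, therefore, $f^\star$ is regular, $|S_z-\bar S_z|\le\Delta$ for all $z$, and some site has $S_z\ge t_2-\Delta$. We condition on a model and labels with these properties. The complementary event affects the regret by $o(T)$.

**Accounting.** Let $z(y)$ be a site nearest to $y$. The first term of (4) has $P_y$-mean $A\varphi(y-z(y))+o(1)$, uniformly in $y$. The expected reward of an episode is thus $AH+A\sum_h\mathbb E\tilde r_h+o(H)$, where
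$$\tilde r_h:=\mathbb I\{\text{bonus at step }h\}+\varphi(y_h-z(y_h))-1\in[-1,1].$$
Without a bonus, $\tilde r_h\le0$. With a bonus at $z$, regularity gives $\tilde r_h=\varphi(y_h-z)$.

**The learner.** Let $\nu:=(2\pi\sigma^2)^{-d/2}\operatorname{vol}\mathbb B(\rho)$. Given the past, $s_h$ has density at most $(2\pi\sigma^2)^{-d/2}$ and has negligible mass on all pads but one. Hence non-promising sites contribute at most $\nu(t_1+\Delta)+o(1)$ to $\mathbb E\tilde r_h$. Promising sites contribute at most the probability that one of them is probed.

**The optimal policy.** Fix $z$ with $S_z\ge t_2-\Delta$, and a constant $D_0\ge1$ such that $\varphi\le\Delta$ outside $\mathbb B(D_0)$. Consider the policy that takes the bonus at $z$ whenever this aims within $D_0$ of $z$, and otherwise steers toward $z$. The distance $d_h:=\|s_h-z\|$ satisfies
$$d_{h+1}\le d_h-\min(d_h,D)+D_0+\|\varepsilon_{h+1}\|.$$
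Sum over $h$ and use $\mathbb Ed_1=o(H)$. The expected fraction of steps with $d_h>D$ is then at most $\iota:=(D_0+\sigma\sqrt d+1)/D$. The expected fraction of bonus steps is at most $\nu$.

Every other step aims within $\tau$ of $z$. It has $\tilde r_h\ge-\tau$, and gives the next state a density of at least $(2\pi\sigma^2)^{-d/2}e^{-(\rho+\tau)^2/2\sigma^2}$ on the pad. Therefore
$$\frac1H\sum_h\mathbb E\tilde r_h\ge(1-\nu-\iota)\,\nu e^{-(\rho+\tau)^2/2\sigma^2}(t_2-2\Delta)-\tau-\iota-o(1).$$
Choose $\rho$ small, and then $\tau$ small and $D$ large. The right side becomes at least $\nu(t_2-3\Delta)$. This exceeds $\nu(t_1+\Delta)$ by the constant $6\nu\Delta$. ∎

### D.2 Proof of Lemma 4.5

Suppose that $a$ is greedy at $(s,h)$ and that $(s,a)$ probes $z$. Then $a\notin\mathcal A(s)$. Apply Lemma 4.2(b) with $\mathcal Y=\mathbb B(R)$ and $\eta=2\ell^{-2}$. It gives $r^\circ(s,a)\ge-C\ell>-\ell^2$. Hence $s$ is on the pad of $z$ and $a=b_1$.

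If $z$ were not tempting, both $s$ and its aim point would lie in $\mathcal Y:=\mathbb B_z(u-7\lambda)$. Every zone is at distance at least $\lambda$ from this ball, and $e^\lambda\ge2u^2$. Lemma 4.2(b) then applies with $\eta=C\ell^{-2}u^{-2}$ and yields $-1/4\ge-C/u$. This is false for large $H$. ∎

### D.3 Proof of Lemma 4.6

**Labels.** Let $E$ be the event that $\|s+f^\star(s,b_1)-z-\xi_z\|\le\lambda$ for every site $z$ and every $s$ on its pad. Use Lemma B.2, and (6) with $w=2\rho$ and $t^2=(3d+3)\log H$. For a small enough constant $\rho$,
$$\mathbb P(E^{\mathsf c})\le H^{-2d-2}.\tag{8}$$
Call $z$ *good* if $\|z+\xi_z-o_z\|\le\lambda$. This has probability at least $H^{-d(1-\theta)^2-o(1)}$, so w.o.p. a good site exists.

**Accounting.** We work with $r^\circ$. For a function $\Psi$, write $\bar\Psi(y):=\int\Psi\,dP_y$. Define
$$\tilde r(s,a):=r^\circ(s,a)+\bar\Phi(s+f^\star(s,a))-\Phi(s).$$
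By telescoping, the expected episode totals of $r^\circ$ and $\tilde r$ differ by at most $\frac12$. Let
$$F(s,\mathbf v):=\begin{cases}\bar\Phi(s+v_1)-\mathbb E\bar\Phi(s+\zeta)&s\text{ in a zone},\\\max_i\bar\Phi(s+v_i)&\text{otherwise.}\end{cases}$$

**The learner.** Unless $(s,a)$ probes a tempting site, we have $\tilde r(s,a)\le F(s,\mathbf f(s))$. To check this, go through the lines of (5).

- The first line gives equality.
- The third line follows from $\Phi(s)=0$.
- The second and fifth lines give $\tilde r\le-\frac12\le F$.
- The fourth line gives $\tilde r=-\frac14+o(1)\le0\le F$.

The prior mean $\mathbb EF(s,\mathbf f(s))$ is zero in the zones. Elsewhere it is at most $\ell\,\mathbb P(\|\zeta+\varepsilon\|\ge\lambda)\le1/\ell$. Given $f^\star$ and the past, each state has law $P_y$ for some $y$. By Lemmas B.3 and 4.1, the learner's expected total of $r^\circ$ is at most
$$CT/\ell+T\,\mathbb P(\text{a tempting site is probed}).\tag{9}$$

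**The optimal policy.** Suppose that $f^\star$ is regular, $E$ holds and $z$ is good. Consider the policy that plays $a_1(s)$ in the zone of $z$, plays $b_1$ on the pad of $z$, and steers toward $z$ elsewhere. We show that it plays the key often.

Let
$$\psi(t):=t+e^{8d}(1-e^{-4dt}),\qquad\Lambda(s):=\psi(\|s-z\|/u).$$
The function $\psi$ is concave with $\psi'\ge1$. On $[\frac12,2]$ it satisfies $\psi''+(d-1)\psi'/t\le-1$. The Laplacian of $\Lambda$ is therefore at most $-u^{-2}$ in the zone. For $s$ in the zone, Taylor's theorem gives
$$\mathbb E\bar\Lambda(s+\zeta)-\Lambda(s)\le-\frac{1+\sigma^2}{2u^2}+O(u^{-3})\le-\frac1{4u^2}.$$

Apply Lemma B.3 to $F$ and to $F'(s,\mathbf v):=\bar\Lambda(s+v_1)-\mathbb E\bar\Lambda(s+\zeta)$, both set to zero outside the zone of $z$. A union bound makes its conclusion valid for all sites at once. Given $s_h=s$, the expected increment of $\Lambda$ is at most:

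- $-1/(4u^2)+F'(s,\mathbf f(s))$, if $s$ is in the zone of $z$;
- $\psi(2)$, if $\|s-z\|\le D$, since then $\mathbb E\|s_{h+1}-z\|\le2u$;
- $-1/u$ otherwise, by (2) and concavity.

Let $n_0$ be the expected number of steps within distance $D$ of $z$. Since $\mathbb E\Lambda(s_1)=O(H/\ell)$, summing the increments gives
$$0\le\mathbb E\Lambda(s_{H+1})\le\frac{CH}\ell-\frac H{4u^2}+Cn_0.$$
As $u^2=o(\ell)$, we get $n_0\ge H/(Cu^2)$. Each such step before step $H$ either plays the key or leads to the pad with probability at least $1/C$. So the key is played at least $H/(Cu^2)$ times in expectation.

Each key play aims within $2\lambda$ of $o_z$, and therefore has $\tilde r=\frac14-o(1)$. Steps in the zone of $z$ contribute at least $-2H/\ell$ in expectation, by Lemma B.3. Steering outside all zones has $\tilde r\ge0$.

It remains to bound the steps in other zones, where $\tilde r\ge-2$. By (2) and regularity,
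$$\mathbb Ee^{\|s_{h+1}-z\|}\le\tfrac12\mathbb Ee^{\|s_h-z\|}+e^{2\ell}.$$
For $h\ge2H/\ell$, Markov's inequality shows that $\mathbb P(\|s_h-z\|>3\ell)$ is negligible. Other zones are farther than $3\ell$ from $z$, so they cost $O(H/\ell)$ in total.

The policy thus earns at least $H/(C\log H)$. The excluded events have probability $O(H^{-2d-2})$, and on them the optimal value is at least $-\ell^2H$. Sum over episodes, subtract (9) and divide by $\ell^2$. ∎

### D.4 Proof of Theorem 4.9

(a) Use (4) with $\theta=\delta/(3d)$. At most $T$ sites are probed and $pT=o(1)$. The claim follows from (3) and Lemma 4.4.

(b) Use (5) with $\theta=\delta/(33d)$. Call $z$ promising if $\|\xi_z\|\ge u-8\lambda$. Then
$$p=H^{-d(1-8\theta)^2+o(1)}\le H^{-d+16d\theta}.$$
On $E$, every site that is tempting for $f^\star$ is promising.

Suppose that a block of length $k\le H$ starts at time $t$. Let $S_t$ be the set of previously unprobed sites within distance $3\ell k$ of the current state. If no block starts at time $t$, let $S_t=\emptyset$. Since $|S_t|\le Ck^d\le CH^{d-1}k$, we have $\sum_t|S_t|\le CH^{d-1}T$.

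The set $S_t$ is determined before the block's model is drawn. Given that information, the drawn model and $f^\star$ have the same law. In particular, all drawn models are regular w.o.p. By Lemmas 4.1 and 4.5, w.o.p. every site first probed in the block belongs to $S_t$ and is tempting for the drawn model.

By the equality of laws, (8) and Lemma 4.3, the expected number of such sites is at most $p\,\mathbb E|S_t|+H^{-d-2}$, up to a negligible term. Summing over $t$ gives
$$\mathbb E[\text{number of sites probed}]\le CpH^{d-1}T+1.$$
By (3) and (8), the probability of probing a site that is tempting for $f^\star$ is at most
$$Cp^2H^{d-1}T+p+O(H^{-2d-2})=O(H^{-\delta/33}).$$
Lemma 4.6 now gives $\mathcal R_T\ge T/(C\ell^2\log H)\ge T/\log^6H$. ∎

## E. Proofs of the Upper Bounds

### E.1 Proof of Lemma 4.7

We follow the decomposition of Osband et al. (2013). Since $f^{(n)}$ and $f^\star$ have the same conditional law, we may replace $V_1^{f^\star}(s_{n,1})$ by $V_1^{f^{(n)}}(s_{n,1})$ in the regret. Telescope the Bellman equation of $f^{(n)}$ up to step $h_n$, and write $W:=W^{f^{(n)}}$. The regret of episode $n$ is at most
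$$\mathbb E\sum_{h<h_n}\Big(W_{h+1}\big(s_{n,h}+f^{(n)}(x_{n,h})\big)-W_{h+1}\big(s_{n,h}+f^\star(x_{n,h})\big)\Big)+2\,\mathbb E(H+1-h_n).$$
The term with $h=H$ vanishes.

W.o.p., both models are regular and both aim points lie in $\mathbb B(2R)$. By Lemma 4.2(a) with $\eta=2$, and Lemma B.1, each remaining term is then w.o.p. at most $C\ell^2(\sigma_{n-1}(x_{n,h})+1/T)$. The exceptional events contribute a negligible amount. ∎

### E.2 Proof of Lemma 4.8

The posterior variance at $x$ depends only on the observed inputs. For those inputs, it is at most the mean squared error of any linear predictor. Averaging the observations in a closed cell therefore shows that
$$\text{the posterior standard deviation is at most }C\beta\text{ on closed cells.}\tag{10}$$
By Lemma B.1 and $\beta\le\ell^{-2}$, w.o.p. the posterior mean is within $\tau$ of $f^\star$ on all closed cells at all times.

Fix a regular $f^\star$. Stop counting steps if this accuracy fails or the state leaves $\mathbb B(R)$, which changes the expected count negligibly. Until then, rule 2 steers with tolerance $3\tau\le1$.

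Let $p_1,p_2,\dots$ be the states at which rule 1 is used. There are at most $M$ of them. They divide the sweeps into *legs*, each ending at the next use of rule 1 or at the end of the episode. Let $d_i$ be the distance from $p_i$ to the union of the tiles that remain open afterward. At most one leg has no such tile, and it costs at most $H$ steps.

**Length of a leg.** Let $y$ be the center of the target tile. From within distance $D$ of $y$, one step hits this tile with probability at least $\pi:=\beta^{2d/\alpha}/C$. Define a potential equal to $\|s-y\|+D/\pi$ during the leg and zero afterward.

Each use of rule 2 lowers this potential by at least one in expectation. For $\|s-y\|>D$, this is (2). Otherwise the new expectation is at most
$$1+\sigma\sqrt d+(1-\pi)D/\pi\le D/\pi-1.$$
The conditional expected length of leg $i$ is therefore at most $d_i+C\ell+D/\pi$.

**Total distance.** Closed tiles never reopen, so $\|p_j-p_i\|\ge d_i$ for all $j>i$. The points with $d_i\ge t$ are thus $t$-separated in $\mathbb B(2R)$. For $t\le4R$ there are at most $(8R/t)^d$ of them. Hence
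$$\sum_id_i\le M+\int_1^{4R}(8R/t)^d\,dt=M+\widetilde O(H^d).$$
Summing over the legs proves the lemma. ∎

### E.3 Proof of Theorem 4.10

For sweeping PSRL, w.o.p. every pair played before step $\min(h_n,H)$ lies in a cell that was closed when the episode began. Lemmas 4.7 and 4.8, together with (10), give
$$\mathcal R_T=\widetilde O\big(\beta T+H^d\beta^{-2-6d/\alpha}\big).$$
For GP-PSRL, take $h_n=H+1$. At most $M$ episodes observe a transition from an open cell, and $\sigma_{n-1}\le1$. Lemma 4.7 and (10) give $\mathcal R_T=\widetilde O(\beta T+HM)$.

Both bounds are $\widetilde O(\beta T+H^q\beta^{1-1/\kappa})$, with $q=d$ and $q=d+1$ respectively. If $T\ge H^q$, take $\beta=\ell^{-2}(H^q/T)^\kappa$. Otherwise use $\mathcal R_T\le2T$. ∎

### E.4 Proof of Corollary 4.11

For the upper bound we use an argument of Fan and Ming (2021). Let $\bar x_n$ maximize $\sigma_{n-1}$ among the first $H-1$ pairs of episode $n$, and let $\bar{\mathbf C}$ be the Gram matrix of $\bar x_1,\dots,\bar x_N$. Discarding observations increases posterior variances. The elliptical potential lemma (Srinivas et al., 2012, Lemmas 5.3 and 5.4) therefore gives
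$$\sum_n\sigma_{n-1}^2(\bar x_n)\le C\log\det(I+\sigma^{-2}\bar{\mathbf C}).$$

W.o.p., these points lie in $\widetilde O(H^d)$ unit cubes of $\mathbb R^{2d}$. By Fischer's inequality, the log-determinant is at most the sum of the log-determinants for the separate cubes. Each of these is $O(\log^{2d+1}(N+1))$, by stationarity and Theorem 5 of Srinivas et al. (2012). Lemma 4.7 and Cauchy–Schwarz yield
$$\mathcal R_T=\widetilde O\big(H\sqrt{NH^d}\big)=\widetilde O\big(H^{(d+1)/2}\sqrt T\big).$$

Conversely, suppose that GP-PSRL has regret $\widetilde O(H^q\sqrt T)$. Theorem 4.9(b) with $T=H\lfloor H^{d-\delta}\rfloor$ forces $q\ge(d+1-\delta)/2$. For an arbitrary algorithm and $d\ge2$, Theorem 4.9(a) with $T=H\lfloor H^{d-1-\delta}\rfloor$ forces $q\ge(d-\delta)/2$. Let $\delta\to0$. ∎
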